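# A Cepstral Model for Multivariate Time Series with Concave Likelihood: The Resolvent Exponential Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bloomfield's exponential model for a scalar spectrum has unrestricted parameters and a concave Whittle log-likelihood. The vector exponential model keeps the first property, but we show that its likelihood can have arbitrarily many local maxima. Concavity is already a problem for a single covariance matrix, where Barratt and Boyd asked whether any unconstrained parametrization has a concave Gaussian log-likelihood. We answer this affirmatively in every dimension, by replacing the matrix exponential with a normalized resolvent. Two properties of the scalar exponential characterize the new map. More generally, we determine exactly which exponential families have an unconstrained concave parametrization. Applied at each frequency, the map gives a stable, invertible, identifiable and dense cepstral model in which zero coefficients encode conditional independence. Its Whittle estimate is unique, and exists exactly when a sample autocovariance matrix is nonsingular. Under suitable Gaussian priors, the exact posterior merges with a log-concave distribution and contracts at the minimax rate.

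**Keywords:** Bayesian estimation; Cepstral; Convexity; Covariance link; Exponential family; Spectral density matrix; Whittle likelihood.

## 1 Introduction

Our subject is a version of the exponential (EXP) model of Bloomfield (1973) for $m$-variate stationary time series. In the scalar model the log spectrum is a trigonometric polynomial. Every parameter vector then gives a stable and invertible process, and the Whittle log-likelihood is concave for every data set. Estimation therefore needs neither constraints nor good starting values, and Gaussian priors give log-concave posteriors.

Holan, McElroy and Wu (2014) obtained the first property for vector series. Their vector exponential (VEXP) model takes the Wold filter to be the matrix exponential of a polynomial, and is fitted by quasi-Newton iteration or by Metropolis–Hastings sampling. We show in Proposition 9 that the second property fails in a way no reparametrization can repair. This raises the question of whether any multivariate cepstral model has both.

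The question is nontrivial even for white noise. Unconstrained parametrizations of a covariance matrix include the matrix logarithm (Chiu et al., 1996), Cholesky forms (Pinheiro and Bates, 1996; Pourahmadi, 1999), and the correlation transform of Archakov and Hansen (2021). None has a concave log-likelihood. The precision matrix and its Cholesky factor do give concavity, but they are constrained. Barratt and Boyd (2021) accept constraints, and bounded covariates, in order to make covariance regression convex. They record the existence of an unconstrained concave parametrization as an open question. Zwiernik (2023) obtains convex estimation for unconstrained transforms by using a loss other than the likelihood.

We settle the question with the map
$$
\operatorname{rexp}(H)=(\tau I-H)^{-1},
$$
where the scalar $\tau$ is chosen to make the result positive definite with determinant $e^{\operatorname{tr}H}$. We call it the *resolvent exponential*. It is an analytic bijection from symmetric matrices onto covariance matrices, and it equals $e^H$ when $m=1$. The Gaussian log-likelihood is concave in $H$. The corresponding time series model, called REXP, has exactly as many parameters as the VEXP.

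The underlying device, describing a convex set by translation in one fixed direction, is familiar in vector optimization (Gerth and Weidner, 1990). Vigelis and Cavalcante (2013) normalize deformed exponential families along a positive function in a related way. Trace-normalized powers of resolvents appear in Allen-Zhu et al. (2015). We are not aware of an earlier use of these ideas to remove the constraints from a concave likelihood.

Section 2 constructs and characterizes the resolvent exponential, defines the REXP process, and treats general exponential families. Section 3 concerns likelihood and Bayesian estimation. Two bivariate examples are worked out in Section 4, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 The REXP Model

### 2.1 Preliminaries: links and the resolvent exponential

We write $'$ for transpose and $*$ for conjugate transpose. Let $\mathbb S$ denote either the real symmetric or the complex Hermitian $m\times m$ matrices. Let $d$ be its real dimension and $\mathbb S_+$ its cone of positive definite (pd) matrices. Up to constants, the Gaussian deviance of $\Sigma\in\mathbb S_+$ at a sample covariance $S\succeq0$ is
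$$
\ell(\Sigma;S)=\log\det\Sigma+\operatorname{tr}(SK),\qquad K=\Sigma^{-1}.
$$
By a *link* we mean a homeomorphism $x\mapsto\Sigma(x)$ from $\mathbb R^d$ onto $\mathbb S_+$. A link is *concave* if its log-likelihood is always concave, that is, if $\ell(\Sigma(x);S)$ is convex in $x$ for every $S\succeq0$. Taking $S=0$, and then $S=tvv^*$ with $t\to\infty$, shows that this is equivalent to the condition
$$
\log\det\Sigma(x)\ \text{ and }\ v^*K(x)v\ \text{ are convex in }x,\text{ for every }v. \tag{1}
$$

Let $H\in\mathbb S$ have eigenvalues $h_1,\dots,h_m$. On $t>\max_i h_i$, the function $\sum_i\log(t-h_i)$ increases from $-\infty$ to $\infty$. Hence exactly one number $\tau(H)>\max_i h_i$ satisfies
$$
\log\det\{\tau(H)I-H\}=-\operatorname{tr}H. \tag{2}
$$
We define $\operatorname{rexp}(H)=\{\tau(H)I-H\}^{-1}$. Evaluating it takes one eigendecomposition and the solution of one monotone scalar equation. Our main result is the following.

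**Proposition 1.** *For every $m\ge1$, the resolvent exponential is a concave link. More precisely:*

*(a) It is a real analytic diffeomorphism from $\mathbb S$ onto $\mathbb S_+$, with inverse*
$$
\operatorname{rlog}\Sigma=\frac{\log\det\Sigma+\operatorname{tr}\Sigma^{-1}}{m}\,I-\Sigma^{-1}. \tag{3}
$$

*(b) The function $\tau$ has a pd Hessian everywhere. With $\Sigma=\operatorname{rexp}H$, its gradient is $(\Sigma-I)/\operatorname{tr}\Sigma$, and*
$$
\ell(\Sigma;S)=\operatorname{tr}H-\operatorname{tr}(SH)+\tau(H)\operatorname{tr}S. \tag{4}
$$

*(c) If dots denote derivatives along a line $H+sU$, then*
$$
\ddot\ell=\frac{\operatorname{tr}S}{\operatorname{tr}\Sigma}\;\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}. \tag{5}
$$

The last factor in (5) is the Fisher information, in the normalization of $\ell$. Thus the observed information is always a scalar multiple of the expected information. Like the matrix exponential, $\operatorname{rexp}$ commutes with unitary conjugation, so it does not depend on an ordering of the variables.

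### 2.2 The REXP process

Put $z=e^{-i\lambda}$ and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$. The Fourier coefficients of $g$ are $g_k=\langle gz^{-k}\rangle$, so those of a spectral density are its autocovariances.

Let $\Omega_0,\dots,\Omega_q$ be real $m\times m$ matrices with $\Omega_0$ symmetric. Their free entries form a vector $\varpi\in\mathbb R^Q$, where $Q=m(m+1)/2+qm^2$. The REXP($q$) process has spectral density
$$
f_\varpi(\lambda)=\operatorname{rexp}H_\varpi(\lambda),\qquad
H_\varpi(\lambda)=\Omega_0+\sum_{k=1}^q(\Omega_kz^k+\Omega_k'\bar z^k). \tag{6}
$$
For $m=1$ this is Bloomfield's model.

**Proposition 2.**

*(a) For every $\varpi\in\mathbb R^Q$, $f_\varpi$ is the spectral density of a real process, and it is analytic and pd. The model is therefore stable and invertible. It is also identifiable.*

*(b) We have $\log\det f_\varpi=\operatorname{tr}H_\varpi$, and the innovation covariance has determinant $\exp(\operatorname{tr}\Omega_0)$.*

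*(c) For $i\ne j$, the $(i,j)$ entry of $f_\varpi^{-1}$ vanishes identically if and only if $\Omega_k(i,j)=\Omega_k(j,i)=0$ for all $k$.*

*(d) Every continuous pd spectral density is a uniform limit of REXP spectra. If it is analytic, as for a stable and invertible VARMA process, the error at order $q$ is $O(r^q)$ for some $r<1$.*

The traces of the $\Omega_k$ are thus the ordinary cepstral coefficients of $\det f$. Their off-diagonal entries are inverse cross-covariances with the sign reversed. For Gaussian series, the condition in (c) means that components $i$ and $j$ are conditionally independent given the others (Dahlhaus, 2000). Every conditional independence graph is therefore a coordinate subspace of $\mathbb R^Q$.

### 2.3 Properties of the resolvent exponential

The scalar link $\sigma^2=e^x$ has observed information proportional to expected information, and a change of scale acts affinely on $x$. In higher dimensions these two properties force our construction.

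**Proposition 3.** *Let $m\ge2$, and let $x\mapsto\Sigma(x)$ be a $C^3$ diffeomorphism from $\mathbb R^d$ onto $\mathbb S_+$. Consider the conditions:*

*(i) for every $x$ and $S\succeq0$, the Hessian of $\ell(\Sigma(x);S)$ is a scalar multiple of the Fisher information at $x$;*

*(ii) the map $\Sigma\mapsto2\Sigma$ is affine in the coordinates $x$.*

*Both hold if and only if $\Sigma(x)=B\operatorname{rexp}\{L(x)\}B^*$ for an invertible matrix $B$ and an affine bijection $L:\mathbb R^d\to\mathbb S$.*

Each of the earlier unconstrained parametrizations cited in Section 1 reduces to $m$ separate univariate links when the variables are uncorrelated. That feature alone rules out concavity.

**Proposition 4.** *Let $m\ge2$. Suppose that, for some $x_0,u_1,\dots,u_m$ and some functions $\phi_i$, a link satisfies*
$$
\Sigma(x_0+t_1u_1+\dots+t_mu_m)=\operatorname{diag}\{\phi_1(t_1),\dots,\phi_m(t_m)\}
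$$
*for all $t\in\mathbb R^m$. Then the link is not concave.*

Some coupling of the variances, such as the common $\tau$ provides, is therefore unavoidable.

### 2.4 Applications to other models

Suppose that $Y_i\sim N\{0,\operatorname{rexp}(\sum_jw_{ij}B_j)\}$ independently, with arbitrary covariates $w_{ij}$. By Proposition 1, the log-likelihood is concave in the unrestricted symmetric matrices $B_j$. Similarly, if $Y_t\sim N(0,\operatorname{rexp}H_t)$ independently given a latent path $\{H_t\}$ with a fixed Gaussian law, the posterior of the whole volatility path is log-concave.

The same question can be answered for every full exponential family. Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^n$ that is not concentrated on a hyperplane. Put
$$
A(\eta)=\log\int e^{\eta'y}\,\nu(dy),\qquad N=\{\eta:A(\eta)<\infty\},
$$
and assume that the interior $N^\circ$ is nonempty. A *concave link* for the family is a homeomorphism $\eta:\mathbb R^n\to N^\circ$ such that $A(\eta(x))-\eta(x)'y$ is convex in $x$ for every $y$ in the support of $\nu$. Let $\mathcal C$ be the closed convex hull of that support, and let
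$$
\mathcal B=\Big\{b:\ \sup_{y\in\mathcal C}b'y<\infty\Big\}.
$$

**Proposition 5.** *A concave link exists if and only if $N$ is open and $N+\operatorname{span}\mathcal B=\mathbb R^n$. It can then be taken to be a real analytic diffeomorphism. The second condition holds whenever $\mathcal C$ contains no line.*

In particular, the multivariate normal family has a concave link for its mean and covariance jointly. So do the gamma, beta, Dirichlet and Wishart families with all parameters unknown. The inverse Gaussian family has none, since its natural parameter space is not open.

## 3 REXP Modeling of Vector Time Series

Let $\underline X$ be the stacked vector of a sample $X_1,\dots,X_T$ from a mean-zero series. Put $x(z)=\sum_tX_tz^t$, so that the periodogram is $I_T=T^{-1}x(z)x(z)^*$. Let $\Gamma_n(g)$ be the block Toeplitz matrix $(g_{s-t})_{s,t=1}^n$. The exact and Whittle deviances are
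$$
\mathcal D(\varpi)=\log\det\Gamma_T(f_\varpi)+\underline X'\Gamma_T(f_\varpi)^{-1}\underline X,
\qquad
\mathcal W(\varpi)=\langle\ell(f_\varpi;I_T)\rangle .
$$

### 3.1 Likelihood estimation

By (4),
$$
\mathcal W(\varpi)=\operatorname{tr}\Omega_0-\langle\operatorname{tr}(I_TH_\varpi)\rangle+\langle\tau(H_\varpi)\operatorname{tr}I_T\rangle . \tag{7}
$$
Only the last term is nonlinear in $\varpi$.

**Proposition 6.** *If $\underline X\ne0$, then $\mathcal W$ has a pd Hessian on all of $\mathbb R^Q$. It has a minimizer, necessarily unique, if and only if the sample autocovariance matrix $\Gamma_{q+1}(I_T)$ is nonsingular. In that case it also has a unique minimizer on every affine subspace.*

*If $\underline X$ has a density, the minimizer over $\mathbb R^Q$ exists almost surely when $T\ge(m-1)q+m$. It never exists for smaller $T$.*

The exact likelihood cannot be made concave in the same way. This is true of any dense class of stationary models, including Bloomfield's.

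**Proposition 7.** *Fix $m\ge1$ and $T\ge3$. There are two pd moving average spectra and a number $\delta>0$ with the following property. No stationary model that has a convex parameter set, and an exact deviance that is finite and convex for all data, comes within uniform distance $\delta$ of both spectra.*

### 3.2 Bayesian estimation

Given a prior $\Pi$, define the exact and Whittle posteriors by
$$
d\Pi_E\propto e^{-\mathcal D/2}\,d\Pi,\qquad d\Pi_W\propto e^{-T\mathcal W/2}\,d\Pi .
$$
If $\Pi$ is Gaussian, then $\Pi_W$ is strongly log-concave for every data set. General algorithms for sampling and integrating log-concave densities therefore apply (Lovász and Vempala, 2006). The same holds for the stochastic search priors used by Holan et al. (2014), conditionally on the inclusion indicators and prior variances.

Despite Proposition 7, this log-concave distribution recovers the exact posterior in large samples, even as the order grows. Write $\|g\|_s^2=\sum_k(1+|k|)^{2s}\|g_k\|^2$, with the Frobenius norm on matrices.

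**Proposition 8.** *Let $\{X_t\}$ be Gaussian, with an everywhere pd spectral density $\tilde f$ such that $\|\tilde f\|_\alpha<\infty$ for some $\alpha>1$. Take $q=\lceil T^{1/(2\alpha+1)}\rceil$. Give the entries of $\varpi$ the independent Gaussian priors whose joint density is proportional to $\exp(-q\|H_\varpi\|_\alpha^2/2)$. Then, in probability,*
$$
\|\Pi_E-\Pi_W\|_{TV}\to0
\quad\text{and}\quad
\Pi_E\big\{\|f_\varpi-\tilde f\|_0>M_TT^{-\alpha/(2\alpha+1)}\big\}\to0
$$
*for every sequence $M_T\to\infty$.*

This is the usual minimax rate, with no logarithmic factor and no truncation of the prior, although the prior depends on $\alpha$. For comparison, Meier et al. (2020) treat smoothness $a\in(1,2]$ with a matrix Gamma prior truncated to bounded eigenvalues. They obtain the Hellinger rate $T^{-a/(2a+2)}$, up to a logarithm, for the Whittle posterior. We take the rescaling of the prior from Monard et al. (2021). The aim of approximating a posterior by a log-concave measure follows Nickl and Wang (2024).

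## 4 Examples

### 4.1 Squared coherence

For $m=2$ the link has a closed form. With $\rho=(e^{-2a}+b^2+|c|^2)^{1/2}$,
$$
H=\begin{pmatrix}a+b&c\\ \bar c&a-b\end{pmatrix}
\quad\text{gives}\quad
\tau=a+\rho,\qquad
\operatorname{rexp}H=e^{2a}\begin{pmatrix}\rho+b&c\\ \bar c&\rho-b\end{pmatrix}.
$$
In a bivariate REXP model, $a$, $b$ and $c$ are trigonometric polynomials. The squared coherence is $|c|^2/(e^{-2a}+|c|^2)$, so its log odds equal $2a+\log|c|^2$.

### 4.2 Local optima of the VEXP likelihood

The VEXP(1) spectrum is $f=e^{\Omega_1z}e^{\Omega_0}e^{\Omega_1'\bar z}$. We consider its Whittle deviance $\langle\ell(f;I_T)\rangle$.

**Proposition 9.** *For every $n$ there is a bivariate Gaussian moving average with pd spectrum for which the following holds almost surely for all large $T$. The VEXP(1) Whittle deviance has at least $n$ local minima. They lie in disjoint bounded open sets, and the deviance on the boundary of each set is strictly larger than the minimum inside it.*

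Such a function is not convex in any coordinates. For the same data and all large $T$, the REXP(1) deviance has exactly one stationary point.

## 5 Conclusion

Covariance matrices of any size have an unconstrained parametrization with a concave Gaussian log-likelihood. It yields a vector version of Bloomfield's model that keeps both unrestricted parameters and a concave Whittle log-likelihood.

The model has costs. Uncorrelated components are not parametrized separately, which Proposition 4 shows to be necessary. The matrix $I$ in (2) fixes relative units, so the series should be put on comparable scales. We also have no finite formula for the Wold coefficients like that of the VEXP. Autocovariances can instead be found by a discrete Fourier transform of (6), with geometrically small error by analyticity, and forecasts then follow from the Durbin–Levinson algorithm. We have not compared the two models empirically.

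## Appendix

### A.1 Auxiliary Results

We use three known facts.

**(F1)** A finite convex function on $\mathbb R^n$ that is bounded above on a ray is nonincreasing along every ray with the same direction. If it is bounded above on no ray, its sublevel sets are compact (Rockafellar, 1970, Section 8).

**(F2)** A matrix trigonometric polynomial of degree at most $q$ that is nonnegative definite on the unit circle equals $C(z)C(z)^*$ there, for a matrix polynomial $C$ of degree at most $q$ (Rosenblum, 1968).

**(F3)** For $s>1/2$, composition with a smooth map preserves the Sobolev space $\{g:\|g\|_s<\infty\}$ and is Lipschitz on its bounded sets (Runst and Sickel, 1996, Chapter 5). This space embeds in the continuous functions.

For $c(z)=\sum_tc_tz^t$ with $n$ consecutive coefficients stacked as $\underline c$, we have
$$
\underline c^*\Gamma_n(g)\underline c=\langle c(z)^*g\,c(z)\rangle . \tag{A.1}
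$$
In particular, $\underline X'\Gamma_T(g)\underline X=T\langle\operatorname{tr}(gI_T)\rangle$.

From now on we identify $\varpi$ with $H_\varpi$ and put $\Delta=\mathcal D-T\mathcal W$. Note that $\Delta(0)=0$.

**Lemma.** *Let $\beta>1$. Let $Z^2$ be the largest average of $|X_t|^2$ over an initial or final segment of the sample. If $\|H_1\|_\beta,\|H_2\|_\beta\le R$, then*
$$
|\Delta(H_1)-\Delta(H_2)|\le C(1+Z^2)\|H_1-H_2\|_\beta,
$$
*where $C$ depends only on $m$, $\beta$ and $R$.*

**Proof.** Regard matrix functions as multiplication operators on vector-valued $L^2$. Let $P$ project onto the powers $z,\dots,z^T$, and let $P^\perp=1-P$. With $K=f^{-1}$, the Schur complement formula gives
$$
(PfP)^{-1}=PKP-B^*GB,\qquad B=P^\perp KP,\quad G=(P^\perp KP^\perp)^{-1},
$$
where inverses are taken on the ranges of the projections. By (F3), $f$ and $K$ are bounded and Lipschitz in $\|\cdot\|_\beta$ on the ball $\|H\|_\beta\le R$. Hence $G$ is bounded and Lipschitz in operator norm.

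Multiplication by $z^k$ moves only the first or last $\min(|k|,T)$ coefficients out of the range of $P$. Therefore
$$
\|P^\perp gP\|_{HS}\le\|g\|_{1/2},\qquad
\|P^\perp gx\|\le Z\sum_k|k|^{1/2}\|g_k\|\le CZ\|g\|_\beta,
$$
where $HS$ denotes the Hilbert–Schmidt norm. The quadratic part of $\Delta$ is $-(Bx)^*G(Bx)$, so it has Lipschitz constant at most $CZ^2$.

The remaining part is $\log\det(PfP)-T\langle\log\det f\rangle$. Its derivative along a segment is
$$
\operatorname{tr}\{(PfP)^{-1}P\dot fP\}-\operatorname{tr}(PK\dot fP)
=-\operatorname{tr}(B^*GBP\dot fP)-\operatorname{tr}(B^*P^\perp\dot fP).
$$
By the Hilbert–Schmidt bound, this is at most $C\|\dot f\|_\beta\le C'\|\dot H\|_\beta$ in absolute value. $\Box$

### A.2 Technical Proofs

**Proof of Proposition 1.** The $t$-derivative of $\log\det(tI-H)$ is positive, so $\tau$ is analytic by the implicit function theorem.

Fix $\Sigma\in\mathbb S_+$. We have $\operatorname{rexp}H=\Sigma$ exactly when $H=tI-\Sigma^{-1}$ for some $t$ and $\operatorname{tr}H=\log\det\Sigma$. These conditions have the unique solution (3), which is analytic in $\Sigma$. This proves (a). Substituting $K=\tau I-H$ and $\log\det\Sigma=\operatorname{tr}H$ in $\ell$ gives (4).

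Along $H+sU$ we have $\dot K=\dot\tau I-U$ and $\ddot K=\ddot\tau I$. Differentiating (2) once and then twice yields
$$
\dot\tau\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma U)=-\operatorname{tr}U,
\qquad
\ddot\tau\operatorname{tr}\Sigma=\operatorname{tr}\{(\Sigma\dot K)^2\}=\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.
$$
The first equation gives the gradient. The right side of the second equals $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|^2$, which by (a) is positive for $U\ne0$. Together with (4), this proves (b), (c) and the convexity of $\ell$. $\Box$

**Proof of Proposition 2.** We have $H_\varpi(-\lambda)=\overline{H_\varpi(\lambda)}$, and $\operatorname{rexp}$ commutes with complex conjugation. So $f_\varpi$ has real Fourier coefficients. It is analytic and pd by Proposition 1, and it determines $H_\varpi=\operatorname{rlog}f_\varpi$. This proves (a).

Part (b) follows from (2) and the Kolmogorov formula, by which the innovation determinant is $\exp\langle\log\det f\rangle$. Part (c) holds because $f_\varpi^{-1}+H_\varpi$ is diagonal.

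For (d), the Fejér means of $\operatorname{rlog}f$ have the form of $H_\varpi$ and converge uniformly. If $f$ is analytic, so is $\operatorname{rlog}f$, and its Fourier series converges geometrically. Now apply $\operatorname{rexp}$, which is Lipschitz on bounded sets. $\Box$

**Proof of Proposition 3.** By (3),
$$
\operatorname{rlog}\Sigma=m^{-1}(\log\det\Sigma)I-K^\circ, \tag{A.2}
$$
where $K^\circ$ is the traceless part of $K$. So $\operatorname{rexp}$ satisfies (ii), and it satisfies (i) by (5). Both properties are preserved by congruence and by affine changes of coordinates.

Conversely, assume (i) and (ii). Put $\Phi(x)=(K(x),\log\det\Sigma(x))\in\mathbb S\times\mathbb R$, and let $G(x)$ be the Fisher information matrix, which is pd. The deviance is the inner product of $\Phi$ with $(S,1)$, and these vectors span $\mathbb S\times\mathbb R$. Hence (i) gives
$$
\partial_i\partial_j\Phi=G_{ij}Y \tag{A.3}
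$$
for a $C^1$ function $Y$ with values in $\mathbb S\times\mathbb R$. At $S=\Sigma(x)$ the Hessian of the deviance is $G(x)$. So the inner product of $Y(x)$ with $(\Sigma(x),1)$ is one, and in particular $Y$ never vanishes.

Fix a point and choose linear coordinates in which $G$ is the identity there. Given $k$, take $i\ne k$. The identity $\partial_k\partial_i^2\Phi=\partial_i(\partial_i\partial_k\Phi)$ becomes
$$
\partial_kY=(\partial_iG_{ik}-\partial_kG_{ii})Y
$$
at that point. Thus $Y$ is everywhere a positive multiple of one fixed vector $(E,\kappa)$. It follows that $\operatorname{tr}(\Sigma E)+\kappa>0$ for all pd $\Sigma$, so $E\succeq0$.

By (A.3), any linear functional that annihilates $(E,\kappa)$ sends $\Phi$ to an affine function of $x$. If $Ev=0$ with $v\ne0$, then $v^*K(x)v$ would be affine, positive and nonconstant on $\mathbb R^d$, which is impossible. Hence $E$ is pd. Replacing $\Sigma$ by $E^{1/2}\Sigma E^{1/2}$, we may assume that $E=I$.

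Now $K^\circ$ and $s(\Sigma)=\log\det\Sigma-\kappa\operatorname{tr}K/m$ are affine in $x$. By (ii), so is
$$
s(2\Sigma)-s(\Sigma)=m\log2+\kappa\operatorname{tr}K/(2m).
$$
Since $\operatorname{tr}K$ is positive and nonconstant, $\kappa=0$. Then (A.2) shows that the bijection $x\mapsto\operatorname{rlog}\Sigma(x)$ is affine. $\Box$

**Proof of Proposition 4.** Suppose that the link is concave. Each $\phi_i$ is continuous and injective. After changing the sign of $u_i$ if needed, we may assume that it is decreasing. Then $K$ is bounded on the ray $x_0-tu_i$, $t\ge0$. By (1) and (F1),
$$
K(x+tu_i)-K(x)\succeq0\qquad\text{for all }x\text{ and all }t\ge0 .
$$
If the $i$th entry of $v$ is zero, then $v^*Kv$ is constant on the line $x_0+\mathbb Ru_i$, and hence on every parallel line. The displayed difference is therefore a multiple of $e_ie_i'$. In other words, moving along $u_i$ changes only the $(i,i)$ entry of $K$.

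Fix $x$, and write $K=K(x)$ and $\Sigma=\Sigma(x)$. The image of the line $x+\mathbb Ru_i$ is an open subinterval of
$$
(K+\mathbb Re_ie_i')\cap\mathbb S_+=\{K+ae_ie_i':a>-1/\Sigma_{ii}\}.
$$
It is also closed in $\mathbb S_+$, since the link is a homeomorphism. So it is the whole half-line.

On the plane $x+t_1u_1+t_2u_2$, the $(1,1)$ entry depends only on $t_1$ and the $(2,2)$ entry only on $t_2$. Sending both entries to their lower limits gives
$$
M:=K-e_1e_1'/\Sigma_{11}-e_2e_2'/\Sigma_{22}\succeq0 .
$$
But $v=\Sigma e_1$ gives $v^*Mv=-|\Sigma_{21}|^2/\Sigma_{22}$. This is a contradiction at any $x$ with $\Sigma_{21}\ne0$. $\Box$

**Proof of Proposition 5.** Put $L=\operatorname{span}\mathcal B$. The set $\mathcal C$ is an intersection of half-spaces with normals in $\mathcal B$, so $\mathcal C+L^\perp=\mathcal C$. This proves the last assertion.

*Necessity.* Let $\eta$ be a concave link. By taking convex combinations and limits, $A(\eta(x))-\eta(x)'y$ is convex for every $y\in\mathcal C$. Replace $y$ by $y+tw$ with $w\in L^\perp$, and let $t\to\pm\infty$. It follows that $\eta(x)'w$ is affine. The projection of $\eta$ onto $L^\perp$ is thus an affine map with open range, and so it is onto. Hence $N+L=\mathbb R^n$.

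Next take $\eta_0\in N^\circ$ and $y=\nabla A(\eta_0)\in\mathcal C$. Since $A$ is strictly convex, $A(\eta(x))-\eta(x)'y$ has a unique minimizer. By (F1) its sublevel sets are compact, and so are their images in $N^\circ$. If $N$ contained a boundary point $\eta_1$, then $A(\eta)-\eta'y$ would be bounded above on the segment $[\eta_0,\eta_1)\subset N^\circ$, by convexity. That segment lies in no compact subset of $N^\circ$. So $N$ is open.

*Sufficiency.* If $L=\{0\}$, then $N=\mathbb R^n$ and the identity is a concave link. Otherwise choose $e\ne0$ in the relative interior of the convex cone $\mathcal B$. For $l\in L$, we have $l+te\in\mathcal B$ for all large $t$. Since $N+\mathcal B\subset N$ and $N+L=\mathbb R^n$, every $\xi\in\mathbb R^n$ satisfies $\xi+te\in N$ for all large $t$.

Choose $c$ such that $u(y)=c-e'y\ge1$ on $\mathcal C$. For $\xi\perp e$, put
$$
F(\xi,t)=A(\xi+te)-ct=\log\int\exp\{\xi'y-tu(y)\}\,\nu(dy).
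$$
Because $N$ is open, $F(\xi,\cdot)$ is finite exactly on an interval $(t_0,\infty)$, and there $\partial_tF\le-1$. If $t_0$ is finite, then $F\to\infty$ as $t\downarrow t_0$, by monotone convergence. In either case $F(\xi,\cdot)$ maps this interval bijectively onto $\mathbb R$.

Define $t(\xi,s)$ by $F(\xi,t)=s$. It is analytic by the implicit function theorem. It is convex because its epigraph is the convex set $\{(\xi,s,t):F(\xi,t)\le s\}$. The map $\eta(\xi,s)=\xi+t(\xi,s)e$ is a bijection from $e^\perp\times\mathbb R$ onto $N$, with analytic inverse $\xi+te\mapsto(\xi,F(\xi,t))$. Finally,
$$
A(\eta)-\eta'y=s-\xi'y+u(y)\,t(\xi,s),
$$
which is convex for each $y\in\mathcal C$. $\Box$

**Proof of Proposition 6.** By (7), the second derivative in a direction $U\ne0$ is $\langle\ddot\tau\operatorname{tr}I_T\rangle$. This is positive, because $U$ and $\operatorname{tr}I_T$ vanish at only finitely many frequencies. By (F1) and strict convexity, there are two possibilities. Either $\mathcal W$ has compact sublevel sets, and then a unique minimizer on each affine subspace. Or $\mathcal W(sU)$ is bounded above on $s\ge0$ for some $U\ne0$, and then there is no minimizer on $\mathbb R^Q$.

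Let $\mu(\lambda)$ be the largest eigenvalue of $U(\lambda)$, and put $\delta_s=\tau(sU)-s\mu>0$. Then
$$
\mathcal W(sU)=s\langle\operatorname{tr}U\rangle+s\langle\operatorname{tr}\{I_T(\mu I-U)\}\rangle+\langle\delta_s\operatorname{tr}I_T\rangle,
$$
and (2) gives
$$
\delta_s\le e^{-s\operatorname{tr}U/m}\le\delta_s+2s\|U\| .
$$
If $\operatorname{tr}U<0$ somewhere, then $\delta_s$ grows exponentially on an interval, and $\mathcal W(sU)\to\infty$. Otherwise $\delta_s\le1$, and the first two integrands are nonnegative. So $\mathcal W(sU)$ is bounded above exactly when
$$
\operatorname{tr}U\equiv0\quad\text{and}\quad Ux\equiv\mu x\quad\text{on the unit circle}. \tag{A.4}
$$

By (A.1), $\Gamma_{q+1}(I_T)$ is singular exactly when $c^*x\equiv0$ on the circle for some nonzero vector polynomial $c$ of degree at most $q$. Its coefficients may be taken real. Given such a $c$, we must have $m\ge2$, and $U=m^{-1}|c|^2I-cc^*$ is a nonzero solution of (A.4).

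Conversely, let $U\ne0$ satisfy (A.4). Divide $x$ by the greatest common divisor of its entries to obtain $x_0$. By Bézout's identity, $bx_0=1$ for a polynomial row vector $b$. Then $\mu=bUx_0$ is a Laurent polynomial in $z$. The identity $U(z)x_0(z)=\mu(z)x_0(z)$ extends to all complex $z\ne0$, and $x_0$ has no zeros. Hence
$$
|\mu(z)|\le\|U(z)\|=O(|z|^q+|z|^{-q}),
$$
so $\mu$ has degree at most $q$. On the circle $\mu I-U$ is nonnegative definite, and it is not identically zero because $U$ is traceless and nonzero. Write $\mu I-U=CC^*$ by (F2). Then $C^*x\equiv0$, and any nonzero column of $C$ serves as $c$.

Finally, $c^*x\equiv0$ is a system of $T+q$ linear equations in $m(q+1)$ unknowns. It has a nonzero solution whenever $T<(m-1)q+m$. Otherwise, the sample whose $j$th component is $x_j(z)=z^{1+(j-1)(q+1)}$ admits only $c=0$. So $\det\Gamma_{q+1}(I_T)$ is a nonzero polynomial in the data, and vanishes only on a null set. $\Box$

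**Proof of Proposition 7.** Put $a=1/(3\sqrt m)$ and $f_\pm=[1\pm2a\cos\{(T-1)\lambda\}]I$. Both matrices $\Gamma_T(f_\pm)$ have determinant $(1-a^2)^m$. The average of their inverses is $D^{-1}$, where
$$
D=\operatorname{diag}(1-a^2,1,\dots,1,1-a^2)\otimes I_m .
$$
Consider a model with a convex exact deviance. The argument for (1) shows that, at the midpoint of two parameters, the precision matrix is at most the average of the two precision matrices. The log determinant of the covariance is likewise at most the average of the two log determinants.

Suppose that such models came arbitrarily close to both $f_+$ and $f_-$. The midpoint covariances would have eigenvalues bounded away from zero and bounded determinants. A subsequence would therefore converge to a block Toeplitz matrix $\Gamma$ with
$$
\Gamma\succeq D,\qquad\det\Gamma\le(1-a^2)^m .
$$
As $T\ge3$, the second diagonal block of $\Gamma$ dominates $I_m$. Hence so do the first and the last. Using $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, we obtain
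$$
\det\Gamma\ge\det D\,[1+\operatorname{tr}\{D^{-1}(\Gamma-D)\}]\ge(1-a^2)^{2m}(1+2ma^2).
$$
But $(1-a^2)^m(1+2ma^2)\ge(8/9)(11/9)>1$, which contradicts the upper bound. $\Box$

**Proof of Proposition 8.** Put $\epsilon=q^{-\alpha}$, so that $T\epsilon^2\asymp q\asymp Q$. Constants $c,C$ do not depend on $T$. Let $H_*$ be the order $q$ Fourier truncation of $\operatorname{rlog}\tilde f$, and let $f_*=\operatorname{rexp}H_*$. By (F3),
$$
\|H_*\|_\alpha\le C,\qquad\|f_*-\tilde f\|_0\le C\epsilon .
$$
Write $H=H_*+\epsilon y$ and $|y|=\|y\|_0$. Then $\|\epsilon y\|_s\le Cq^{s-\alpha}|y|$ for $0\le s\le\alpha$. Fix $\delta>0$.

*Step 1: concentration of $\Pi_W$.* The mean $\mathbb EI_T$ is a Fejér mean of $\tilde f$. Its eigenvalues are therefore bounded above and away from zero, and $\|\mathbb EI_T-\tilde f\|_0\le C/T$. For Hermitian $g$ with real Fourier coefficients, (A.1) and the Gaussian variance formula give
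$$
\operatorname{Var}\langle\operatorname{tr}(gI_T)\rangle
=2T^{-2}\operatorname{tr}[\{\Gamma_T(g)\Gamma_T(\tilde f)\}^2]\le C\|g\|_0^2/T. \tag{A.5}
$$
The derivative of $\mathcal W$ at $H_*$ in the direction $U$ is $\langle\operatorname{tr}\{(I_T-f_*)\dot K\}\rangle$, where $\|\dot K\|_0\le C\|U\|_0$. Summing (A.5) over an orthonormal basis shows that the gradient has norm $O_P(\epsilon+\sqrt{Q/T})=O_P(\epsilon)$.

Suppose that $\sup_\lambda\|H-H_*\|\le1$. By Proposition 1, the second derivative of $\mathcal W$ at $H$ in the direction $U$ lies between constant multiples of $\langle\|U\|^2\operatorname{tr}I_T\rangle$. The function $\|U(\lambda)\|^2$ has degree at most $2q$, and its Fourier coefficients are bounded by $\|U\|_0^2$. Applying (A.5) with $g=\cos(k\lambda)I$ for $0\le k\le2q$ gives
$$
\sup_{\|U\|_0=1}\big|\langle\|U\|^2\operatorname{tr}(I_T-\mathbb EI_T)\rangle\big|=O_P(q/\sqrt T)=o_P(1).
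$$

Write the density of $y$ under $\Pi_W$ as a multiple of $e^{-v(y)}$, with $v(0)=0$. The function $v$ is convex on all of $\mathbb R^Q$. By the preceding estimates, there is $a=a(\delta)$ such that both of the following hold with probability at least $1-\delta$ for large $T$:

- $|\nabla v(0)|\le aq$;
- $cqI\preceq\nabla^2v\preceq CqI$ on the ball $|y|\le q^\alpha/\sqrt{2q+1}$, whose radius tends to infinity.

Then $v\le(a+C)q$ on $|y|\le1$. For fixed $M\ge\max(1,4a/c)$, we also have $v\ge cqM^2/4$ on $|y|=M$. Convexity extends this to $v(y)\ge cqM|y|/4$ for all $|y|\ge M$. In polar coordinates,
$$
\Pi_W(|y|>M)\le e^{(a+C)q}\,Q\int_M^\infty r^{Q-1}e^{-cqMr/4}\,dr\le e^{-q},
$$
once $M=M(\delta)$ is large enough, because $Q\le Cq$.

*Step 2: the tail of $\Pi_E$.* We use the remaining-mass argument (Ghosal and van der Vaart, 2017, Chapter 8). Choose orthonormal coordinates for $y$, and let $k_j$ be the lag of the $j$th coordinate. The prior density is
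$$
e^{-q\|H\|_\alpha^2/2}\prod_{j=1}^Q\Big(\frac q{2\pi}\Big)^{1/2}\Big(\frac{1+k_j}q\Big)^\alpha .
$$
On $|y|\le1$ we have $\|H\|_\alpha\le C$, so by Stirling's formula this density is at least $q^{Q/2}e^{-Cq}$. The unit ball has volume at least $Q^{-Q/2}$. Hence $\Pi(|y|\le1)\ge e^{-Cq}$.

Let $p_H$ and $\tilde p$ be the model and true densities of $\underline X$. For $|y|\le1$ the spectra are uniformly bounded above and away from zero, so
$$
\mathrm{KL}(\tilde p,p_H)\le C\|\Gamma_T(f-\tilde f)\|^2\le CT\epsilon^2\le Cq .
$$
By convexity, the same bound holds for the prior mixture $\bar p$ over this ball. Since $\mathbb E\{\log(\tilde p/\bar p)\}_+\le\mathrm{KL}(\tilde p,\bar p)+1$, Markov's inequality gives
$$
\int(p_H/\tilde p)\,d\Pi\ge e^{-a'q}
$$
with probability at least $1-\delta$, for some $a'=a'(\delta)$. On the other hand,
$$
\mathbb E\int_{\|H\|_\alpha>R}(p_H/\tilde p)\,d\Pi=P(\chi_Q^2>qR^2)\le2^{Q/2}e^{-qR^2/4}.
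$$
So for large $R=R(\delta)$, we have $\Pi_E(\|H\|_\alpha>R)\le e^{-q}$ with probability at least $1-2\delta$. Enlarge $R$ so that $|y|\le M$ implies $\|H\|_\alpha\le R$.

*Step 3: comparison.* The maximal ergodic inequality, applied forwards and backwards in time, gives $Z^2\le C/\delta$ with probability at least $1-\delta$. Work on the intersection of the events above, and apply the Lemma with $1<\beta<\alpha$.

The function $\Delta$ is bounded on $\|H\|_\alpha\le R$, uniformly in $T$. Since $d\Pi_E\propto e^{-\Delta/2}d\Pi_W$, Steps 1 and 2 give $\Pi_E(|y|>M)\to0$. On $|y|\le M$, the oscillation of $\Delta$ is $O(q^{\beta-\alpha})\to0$. Hence $\|\Pi_E-\Pi_W\|_{TV}\to0$. On the same ball, $\|f-\tilde f\|_0=O(\epsilon)$.

These conclusions hold with probability at least $1-4\delta$, and $\delta$ was arbitrary. $\Box$

**Proof of Proposition 9.** Put $A=\Omega_1$ and $P=e^{-\Omega_0}$, so that $f^{-1}=K=e^{-A'\bar z}Pe^{-Az}$. For a spectral measure $F$, define
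$$
w_F(A,P)=-\log\det P+\int\operatorname{tr}(K\,dF).
$$
The Whittle deviance corresponds to $dF=I_T\,d\lambda/2\pi$.

Let $J=\begin{pmatrix}0&-1/2\\2&0\end{pmatrix}$. Then $J^2=-I$, and $D=J'J=\operatorname{diag}(4,1/4)$. Let $F_0$ have mass $I/2$ at frequency $0$ and mass $D^{-1}/2$ at frequency $\pi$. Since $\det K(0)\det K(\pi)=(\det P)^2$,
$$
w_{F_0}=\tfrac12\ell\{f(0);I\}+\tfrac12\ell\{f(\pi);D^{-1}\}\ge2 .
$$
Equality holds exactly when $K(0)=I$ and $K(\pi)=D$, that is, on the set
$$
\mathcal Z=\{(A,P):P=e^{A'}e^A,\ e^{2A'}e^{2A}=D\}.
$$

For $j\ge1$, let $O_j=\{(A,P):(j\pi/2)^2<\det A<((j+1)\pi/2)^2\}$. The matrix $A_j=(j\pi/2+\pi/4)J$ has $e^{2A_j}=\pm J$, and so gives a point $\theta_j\in\mathcal Z\cap O_j$. The set $\mathcal Z$ misses every boundary $\partial O_j$. Indeed, $\operatorname{tr}A=0$ on $\mathcal Z$, so $A^2=-(\det A)I$. If $\det A=(j\pi/2)^2$ with $j\ge1$, this forces $e^{2A}=\pm I$, which is incompatible with $D\ne I$.

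For white noise, $dF_1=I\,d\lambda/2\pi$, Parseval's identity gives
$$
w_{F_1}\ge-\log\det P+\operatorname{tr}P+\operatorname{tr}(A'PA).
$$
So $w_{F_1}$ is positive and has compact sublevel sets. Choose $b>\max_{j\le n}w_{F_1}(\theta_j)$, and put $U_j=O_j\cap\{w_{F_1}<b\}$. These sets are disjoint, open and relatively compact.

Take $F=(1-\delta)F_0+\delta F_1$, so that $w_F=(1-\delta)w_{F_0}+\delta w_{F_1}$. For small $\delta>0$ and all $j\le n$,
$$
w_F(\theta_j)<2(1-\delta)+\delta b\le\min_{\partial U_j}w_F . \tag{A.6}
$$
The second inequality is immediate where $w_{F_1}=b$. The rest of $\partial U_j$ lies in the compact set $\partial O_j\cap\{w_{F_1}\le b\}$. There $w_{F_0}-2$ has a positive lower bound independent of $\delta$.

Weak convergence of spectral measures implies uniform convergence of $w_F$ on compact parameter sets, by equicontinuity of the functions $K$. The strict inequality between the two ends of (A.6) therefore survives when $F$ is replaced by a Fejér mean of high order. That mean is a moving average spectrum bounded below by $\delta I$.

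For the corresponding Gaussian process, the sample autocovariances converge almost surely. Hence $I_T\,d\lambda/2\pi$ converges weakly, and the inequality holds for the Whittle deviance for all large $T$. Its minimum over each $\overline{U_j}$ is then attained inside $U_j$, and is smaller than every boundary value. $\Box$
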